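\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\corr}{\mathsf{corr}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\dist}{\mathsf{dist}}

\title{Boosting Simple Learners with Local Votes:\\ The Optimal Trade-off Between Calls and Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon, Gonen, Hazan and Moran showed that weak hypotheses with edge $\gamma$ from a class of bounded VC dimension can be boosted with $\tilde O(1/\gamma)$ calls to the weak learner. Their bound on the number of examples grows like $\gamma^{-k}/\eps$, where $k$ is the dual VC dimension and $\eps$ is the error. Boosters that are economical with examples make about $1/\gamma^2$ calls. We determine what is possible in between.

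(i) Upper Bound: For every $1\le\lambda\le1/\gamma$ we give an efficient booster that makes $\tilde O(\lambda/\gamma)$ calls and uses $\tilde O\bigl(((\lambda\gamma)^{-k}+\lambda/\gamma)/\eps\bigr)$ examples. The case $\lambda=1$ sharpens the theorem of Alon et al., and a factor $\lambda$ in calls saves a factor $\lambda^k$ in the leading term. The booster clusters the inputs and thresholds one unweighted vote separately in each cluster.

(ii) Lower Bound: This rate of exchange is optimal for boosters that see the base-class only through the weak learner. The lower bound holds for every aggregation rule and every weak learner, including exact empirical risk minimizers.

Together, for classes in which any $s$ hypotheses form at most $(s+1)^k$ cells, the sample complexity of boosting with $T\ge\tilde\Omega(1/\gamma)$ calls is
$\tilde\Theta\bigl(((\gamma^2T)^{-k}+\gamma^{-2k/(k+1)})/\eps\bigr)$.
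\end{abstract}

\section{Introduction}

A boosting algorithm turns a weak learner, whose hypotheses have correlation $\gamma$ with the labels, into a learner with small error $\eps$. It consumes two resources: labelled examples, and calls to the weak learner. This paper asks how much of one resource can replace the other when the weak hypotheses are simple, that is, when they come from a base-class $\B$ of bounded VC dimension.

\paragraph{Boosting with Few Calls.}
For unrestricted weak hypotheses, Freund~\cite{Freund} proved that $\Omega(1/\gamma^2)$ calls are necessary. Alon, Gonen, Hazan and Moran~\cite{AGHM} showed that simple weak hypotheses escape this bound. Given $m$ examples, their Graph Separation Boosting makes $T=O(\log(m/\delta)/\gamma)$ calls and has error
\begin{equation}\label{eq:aghm}
O\Bigl(\frac{(T m_0+T^{d^*})\log m+\log(1/\delta)}{m}\Bigr),
\end{equation}
both with probability $1-\delta$. Here $m_0$ is the sample size of the weak learner and $d^*$ is the dual VC dimension of $\B$. The term $T^{d^*}$ counts the cells into which the weak hypotheses cut the domain, since each cell may need its own label. It makes the sample bound roughly $\gamma^{-d^*}/\eps$, and $d^*$ can be exponential in the VC dimension. The authors describe this bound as pessimistic, and ask for efficient realizations of their method.

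\paragraph{Boosting with Few Examples.}
For a base-class of VC dimension $d$, Larsen and Ritzert~\cite{LR} gave a booster that needs $O(d/(\gamma^2\eps))$ examples at constant confidence. Da Cunha, Larsen and Zou~\cite{CLZ} recently replaced $d/\gamma^2$ by the $\gamma$-VC dimension of~\cite{AGHM}, up to a constant rescaling of $\gamma$, and this parameter is also a lower bound. These algorithms run AdaBoost as a subroutine, so their bounds on the number of calls are at least $1/\gamma^2$.

\paragraph{Main Questions.}
The distance between these guarantees suggests two questions.
\begin{quote}
\begin{enumerate}
\item \textbf{Trade-off:} How many examples suffice when the number of calls lies between $1/\gamma$ and $1/\gamma^2$?
\item \textbf{Necessity:} Does boosting with $\tilde O(1/\gamma)$ calls really require $\gamma^{-d^*}$ examples, or can a better aggregation rule avoid this cost?
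\end{enumerate}
\end{quote}
We answer both. Suppose that any $s$ hypotheses of $\B$ form at most $(s+1)^k$ cells, which always holds with $k=d^*$. Fix $\eps$ and ignore logarithmic factors. Then, for every $1\le a\le 2k/(k+1)$,
\[
\text{with $\gamma^{-a}$ calls, $\gamma^{-(2-a)k}$ examples are sufficient and, in the worst case, necessary.}
\]
Further calls do not help in the worst case. For instance, for halfspaces in $\R^{10}$ our algorithm makes $\gamma^{-3/2}$ calls on $\gamma^{-5}$ examples, whereas~\eqref{eq:aghm} asks for $\gamma^{-10}$ examples. At $a=1$ it keeps the number of calls of~\cite{AGHM} and replaces $T^{d^*}$ in~\eqref{eq:aghm} by $O_{d^*}(\gamma^{-d^*})$, which no longer grows with $m$. Our lower bound shows that at this point neither resource can be reduced by a power of $1/\gamma$ without increasing the other.

Some other works concern the number of calls. The lower bounds for parallel boosting of Karbasi and Larsen~\cite{KL} and of Lyu, Wu and Yang~\cite{LWY} use an adversarial weak learner, and the $\Omega(1/\gamma^2)$ bound of~\cite{LWY} needs VC dimension $\Omega(\log(1/\gamma))$. Our lower bound holds in constant dimension and for all weak learners. Alon et al.~\cite{AGHM} prove that $\tilde\Omega(\gamma^{-2k/(k+1)})$ calls are needed for halfspaces in $\R^k$ if the output is a weighted majority; we place no restriction on the output. Prairie and Tan~\cite{PT} boost with $O(\log(1/\eps))$ calls when the target class is closed under XOR. They run the weak learner on a larger domain, which is outside the present model.

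\paragraph{Outline.}
Section~\ref{sec:main} states the definitions, the algorithm and the results. Section~\ref{sec:overview} explains the ideas and their origins. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conc} lists what remains open.

\section{Main Results}\label{sec:main}

\paragraph{Weak Learnability.}
We use the setting of~\cite{AGHM}, with the usual measurability conventions. Let $\B\subseteq\{\pm1\}^\X$. For a distribution $Q$ on $\X\times\{\pm1\}$ write $\corr_Q(b)=\E_Q[y\,b(x)]$ and $\err_Q(b)=\Pr_Q[b(x)\ne y]$.

\begin{definition}[$\gamma$-realizability~\cite{AGHM}]
A sample $S$ is \emph{$\gamma$-realizable} if every distribution $Q$ on $S$ admits $b\in\B$ with $\corr_Q(b)\ge\gamma$. A distribution is $\gamma$-realizable if its i.i.d.\ samples are $\gamma$-realizable almost surely.
\end{definition}

A \emph{weak learner} $\W$, called on a distribution $Q$ on a $\gamma$-realizable sample, returns a random $b\in\B$ with
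\begin{equation}\label{eq:weak}
\E[\corr_Q(b)]\ge\gamma/2 .
\end{equation}
Each call uses fresh randomness. A call may be implemented by passing $m_0$ draws from $Q$, as in~\cite{AGHM}; our bounds do not depend on $m_0$.

\paragraph{Quantifying Simplicity.}
The \emph{cells} of $b_1,\dots,b_s$ are the nonempty level sets of the map $x\mapsto(b_1(x),\dots,b_s(x))$. The dual VC dimension $d^*$ of $\B$ is the largest $s$ for which some $s$ members of $\B$ have $2^s$ cells.

\begin{definition}[Dual degree]
The class $\B$ has \emph{dual degree at most $k$} if, for every $s$, any $s$ of its members have at most $(s+1)^k$ cells.
\end{definition}

By the Sauer--Shelah lemma the dual degree is at most $d^*$. Conversely, dual degree at most $k$ implies $2^{d^*}\le(d^*+1)^k$. The VC dimension is less than $2^{d^*+1}$~\cite{Assouad}, so it is then bounded in terms of $k$. Halfspaces in $\R^k$ have dual VC dimension $k$.

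Throughout, $k\ge2$ is a fixed integer. A subscript $k$ indicates constants that depend on $k$, and a tilde hides $k$-dependent powers of $\log(1/(\gamma\eps))$.

\subsection{Upper Bound (Section~\ref{sec:upper})}

Our aggregation rule lies between a majority vote and a table with one entry per cell. Given $b_1,\dots,b_T$, put
\[
v(x)=(b_1(x),\dots,b_T(x)),\qquad F(x)=b_1(x)+\dots+b_T(x),
\]
and let $\dist$ denote Hamming distance on $\{\pm1\}^T$.

\begin{definition}[Local vote]
A \emph{local vote} over $b_1,\dots,b_T$ is specified by a nonempty set $Z\subseteq\{\pm1\}^T$ of \emph{centers} and a threshold $\theta_z\in\R\cup\{\infty\}$ for each $z\in Z$. Let $z(x)$ be the center nearest to $v(x)$, with ties broken lexicographically. The local vote predicts $+1$ on $x$ if and only if $F(x)\ge\theta_{z(x)}$. The points that share a center form a \emph{cluster}.
\end{definition}

\begin{framed}
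\noindent\textbf{Algorithm 1: Local Vote Boosting}

\smallskip
\noindent\textbf{Parameters:} $\lambda\ge1$ and $\delta\in(0,1/3]$.\\
\textbf{Input:} a sample $S=((x_1,y_1),\dots,(x_m,y_m))$ and oracle access to $\W$.
\begin{enumerate}
\item Put $\ell=\ln(m/\delta)$. Give weight $w_{ij}=1$ to every pair $(i,j)$ with $y_i=+1$ and $y_j=-1$.
\item For $t=1,2,\dots$, as long as $\sum w_{ij}\ge e^{-\ell}$:
\begin{enumerate}
\item Let $Q_t$ be the distribution that picks a pair with probability proportional to its weight, and then one of its two examples uniformly.
\item Call $\W$ on $Q_t$ to obtain $b_t$.
\item Multiply each $w_{ij}$ by $\displaystyle 1-\frac{b_t(x_i)-b_t(x_j)}{4\lambda}$.
\end{enumerate}
\item Let $T$ be the number of calls made, and put $R=2\lambda^2\ell$. Greedily choose a maximal set $Z\subseteq\{v(x_1),\dots,v(x_m)\}$ whose pairwise distances exceed $R$.
\item Put $\theta_z=\min\{F(x_i): y_i=+1,\ z(x_i)=z\}$, where $\min\emptyset=\infty$. Output the resulting local vote.
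\end{enumerate}
\end{framed}

The algorithm needs no knowledge of $\gamma$ or $\B$. Apart from calling $\W$ and evaluating its hypotheses, it takes $O(m^2(T+1))$ arithmetic operations.

\begin{theorem}[Trade-off Upper Bound]\label{thm:upper}
There is a constant $C_k$ for which the following holds. Let $\B$ have VC dimension at most $d$, where $d\ge1$, and dual degree at most $k$. Let $D$ be $\gamma$-realizable, let $m\ge2$ and $1\le\lambda\le1/\gamma$, and put
\[
T_0=\Bigl\lceil\frac{16\lambda\ln(m/\delta)}{\gamma}\Bigr\rceil,\qquad
N_0=\Bigl\lceil\frac{C_k}{(\lambda\gamma)^k}\Bigr\rceil .
\]
On $S\sim D^m$, Algorithm 1 satisfies the following with probability at least $1-\delta$.
\begin{enumerate}
\item \textbf{Oracle Complexity:} it makes at most $T_0$ calls, and its output $h$ is consistent with $S$ and has at most $N_0$ centers.
\item \textbf{Sample Complexity:}
\[
\err_D(h)=O\Bigl(\frac{d\,T_0\log m+N_0\log(2+m/N_0)}{m}\Bigr).
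\]
\end{enumerate}
If $\B$ has dual VC dimension at most $k$, one may take $C_k=e(k+1)47^k$.
\end{theorem}

With $\lambda=1$ and $k=d^*$, the number of calls is that of~\cite{AGHM}, and the term $T^{d^*}$ in~\eqref{eq:aghm} shrinks by a factor of order $\log^{d^*}(m/\delta)$. An aggregation rule whose capacity is independent of $m$ was given in~\cite{AGHM} for one-dimensional thresholds; local votes provide one for every VC class. For larger $\lambda$, this term shrinks by a further factor $\lambda^{d^*}$.

\subsection{Lower Bound (Section~\ref{sec:lower})}

The lower bound allows the booster much more freedom than Algorithm 1 uses. An \emph{$(m,T)$-booster} knows $\gamma$, $\eps$ and the domain $\X$. It receives $m$ i.i.d.\ examples, makes at most $T$ calls, and outputs an arbitrary classifier. The numbers $m$ and $T$ do not depend on the domain.

In a call, the booster sends an arbitrary message to an \emph{oracle}. This is any randomized procedure that knows $\B$, sees the messages, and replies with one member of $\B$. The booster receives the reply as a function on all of $\X$, and has no other information about $\B$. Thus it may relabel examples or invent new ones, and the oracle may be an exact empirical risk minimizer, or may even be designed to help. The class itself has to be hidden: a computationally unbounded booster that knows $\B$ can simulate the weak learner.

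A booster \emph{succeeds} on a family of base-classes if there is an oracle with which, for every $\B$ in the family and every distribution that is $\gamma$-realizable by $\B$, it has error at most $\eps$ with probability at least $2/3$.

\begin{theorem}[Trade-off Lower Bound]\label{thm:lower}
Let $\gamma$ be sufficiently small in terms of $k$, and let $\eps\le1/32$. Suppose that an $(m,T)$-booster succeeds on one of the following families:
\begin{enumerate}
\item[(a)] the classes of dual degree at most $k$;
\item[(b)] the classes of dual VC dimension at most $k+3$;
\item[(c)] the classes of dual VC dimension at most $k$ and VC dimension at most $\log_2k+5$.
\end{enumerate}
Then $T>1/(64\gamma)$. Moreover, put $j=k$ in cases (a) and (b), and $j=2$ in case (c). If $T\le\gamma^{-2j/(j+1)}/\ln(1/\gamma)$, then
\[
m>\frac{1}{1000\,\eps}\Bigl(\frac{1}{512\,\gamma^2T}\Bigr)^{k}.
\]
\end{theorem}

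Case (c) answers the second question. For fixed $\eps$ and every $d^*\ge2$, boosting with $\tilde O(1/\gamma)$ calls requires $\tilde\Omega(\gamma^{-d^*})$ examples. In terms of the VC dimension $d\ge6$, it requires $\tilde\Omega(\gamma^{-2^{d-5}})$ examples. So the doubly exponential dependence on $d$ in~\eqref{eq:aghm} is unavoidable too.

\subsection{The Optimal Trade-off}

Let $m_k(T,\gamma,\eps)$ be the least $m$ for which some $(m,T)$-booster has error at most $\eps$ with probability at least $2/3$, for every class of dual degree at most $k$, every $\gamma$-realizable distribution and every weak learner.

\begin{corollary}\label{cor:main}
Let $\gamma$ be sufficiently small in terms of $k$, and let $\eps\le1/32$. If $T\le1/(64\gamma)$, then no sample size suffices. If $T\ge A_k\ln(1/(\gamma\eps))/\gamma$, for a suitable constant $A_k$, then
\[
m_k(T,\gamma,\eps)=\tilde\Theta_k\left(\frac1\eps\Bigl(\frac{1}{(\gamma^2T)^k}+\frac{1}{\gamma^{2k/(k+1)}}\Bigr)\right).
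\]
\end{corollary}

The second term is needed even with unlimited calls, and that part of the lower bound is known~\cite{AGHM,CLZ}. The first term is the cost of limiting the calls.

\section{Technical Overview}\label{sec:overview}

\subsection{Lower Bound}

\paragraph{Sparse Noisy Hypotheses.}
In the arguments of Freund~\cite{Freund} and of Lyu, Wu and Yang~\cite{LWY}, a weak hypothesis tosses at each point a coin that is biased by about $\gamma$ towards the label. Such hypotheses have large VC dimension. We let each hypothesis toss coins only on a set of density $p$, with bias about $\gamma/p$. Its edge is still about $\gamma$. After $T$ calls a typical point has seen $pT$ tosses, and these say little about its label unless $T\gtrsim p/\gamma^2$. With fewer calls, the booster must read a constant fraction of the labels from its sample.

\paragraph{Keeping the Class Simple.}
If any $k$ of the sets have only a bounded number of common points, then $s$ hypotheses form $O(s^k)$ cells however the coins fall. Norm-graphs~\cite{KRS} and Reed--Solomon codes supply such sets on $p^{-k}$ points. Taking $p\approx\gamma^2T$ gives the bound $(\gamma^2T)^{-k}$. Set systems with small intersections were used in a similar way by Matou\v{s}ek~\cite{Mat97} and by Alon, R\'onyai and Szab\'o~\cite{ARS} to prove discrepancy lower bounds.

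\paragraph{Handling Every Weak Learner.}
The class contains so many noisy hypotheses that their average has margin $\gamma$ everywhere. Hence the target need not be added to the class, as it is in~\cite{LWY}, and no single reply is very informative. We can then take a union bound over all sequences of replies.

\subsection{Upper Bound}

\paragraph{Two Ways to Lose Weight.}
Graph Separation Boosting discards an oppositely labelled pair as soon as one hypothesis separates it. We keep weights on the pairs instead, as RankBoost does~\cite{FISS}, and use the linear update and second-order analysis of Cesa-Bianchi, Mansour and Stoltz~\cite{CMS}. The step size is of order $1/\lambda$, which may be far larger than the usual $\gamma$. The total weight therefore becomes negligible after $T\approx\lambda\log m/\gamma$ rounds.

Such large steps do not produce a vote that ranks every pair correctly. A pair that is separated once in each direction has its weight multiplied by $1-1/(4\lambda^2)$, although the vote has made no progress on it. However, a pair that loses all its weight in this way has been separated about $\lambda^2\log m$ times, which is a $\lambda\gamma$ fraction of the rounds. So \emph{the vote ranks correctly every pair whose relative Hamming distance is below about $\lambda\gamma$}.

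\paragraph{From Ranking to Classification.}
Within a cluster of this diameter, one threshold separates the labels. Haussler's packing lemma~\cite{Haussler} shows that $O_k((\lambda\gamma)^{-k})$ clusters suffice, and so only this many thresholds have to be learned. Measuring the distance between points by the number of separating ranges goes back to range searching~\cite{CW}, and nets are a standard way to compress nearest-neighbor rules~\cite{GKN}.

\section{Upper Bound}\label{sec:upper}

We keep the notation and assumptions of Theorem~\ref{thm:upper}.

\begin{restated}[Theorem~\ref{thm:upper} restated]
With probability at least $1-\delta$, Algorithm 1 makes at most $T_0$ calls and outputs a consistent local vote with at most $N_0$ centers, whose error is $O\bigl((dT_0\log m+N_0\log(2+m/N_0))/m\bigr)$.
\end{restated}

\subsection{Oracle Complexity and Consistency}

\begin{lemma}[Number of Calls]\label{lem:calls}
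If $S$ is $\gamma$-realizable, then $\Pr[T>T_0]\le\delta/2$.
\end{lemma}
\begin{proof}
Let $\Psi_t$ be the total weight after $t$ rounds, and set $\Psi_t=0$ for $t>T$. Initially $\Psi_0\le m^2/4$. Suppose that round $t$ takes place, and let $w_{ij}$ be the weights at its start. Since $y_i=+1$ and $y_j=-1$ in every pair,
\[
\corr_{Q_t}(b_t)=\frac1{\Psi_{t-1}}\sum_{(i,j)}w_{ij}\,\frac{b_t(x_i)-b_t(x_j)}2 .
\]
Consequently
\[
\Psi_t=\Psi_{t-1}\Bigl(1-\frac{\corr_{Q_t}(b_t)}{2\lambda}\Bigr).
\]
By~\eqref{eq:weak}, the expectation of $\Psi_t$ given the previous rounds is at most $(1-\gamma/(4\lambda))\Psi_{t-1}$. This also holds if round $t$ does not take place. Hence $\E[\Psi_{T_0}]\le m^2e^{-4\ell}/4$. If $T>T_0$ then $\Psi_{T_0}\ge e^{-\ell}$, so Markov's inequality gives
\[
\Pr[T>T_0]\le\frac{m^2e^{-3\ell}}4=\frac{\delta^3}{4m}\le\frac\delta2.\qedhere
\]
\end{proof}

\begin{lemma}[Close Pairs Are Ranked Correctly]\label{lem:local}
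Suppose that the algorithm halts. If $y_i=+1$, $y_j=-1$ and $\dist(v(x_i),v(x_j))\le2R$, then $F(x_i)>F(x_j)$. Consequently, the output is consistent with $S$.
\end{lemma}
\begin{proof}
Put $u_t=(b_t(x_i)-b_t(x_j))/(4\lambda)$. Then $|u_t|=1/(2\lambda)\le1/2$ if $b_t$ separates the pair, and $u_t=0$ otherwise. At termination $w_{ij}=\prod_t(1-u_t)<e^{-\ell}$. The inequality $-\ln(1-u)\le u+u^2$, valid for $|u|\le1/2$, gives
\[
\ell<\sum_t(u_t+u_t^2)=\frac{F(x_i)-F(x_j)}{4\lambda}+\frac{\dist(v(x_i),v(x_j))}{4\lambda^2}.
\]
The last term is at most $2R/(4\lambda^2)=\ell$. Thus $F(x_i)>F(x_j)$.

By maximality of $Z$, every $v(x_i)$ is within distance $R$ of its center. Two sample points in the same cluster are therefore within distance $2R$. So in the cluster of $z$, every negative example has $F<\theta_z$. Every positive example there has $F\ge\theta_z$ by the definition of $\theta_z$.
\end{proof}

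To count the centers we use the following published result.

\begin{lemma}[Packing Lemma; {\cite{Haussler}, \cite[Lemma 5.14]{Mat99}}]\label{lem:packing}
Let $1\le R\le T$, and let $Z\subseteq\{\pm1\}^T$ have pairwise distances greater than $R$. If, for every $s$, each projection of $Z$ onto $s$ coordinates has at most $(s+1)^k$ elements, then $|Z|=O_k((T/R)^k)$. If $Z$ has VC dimension at most $k$, then $|Z|\le e(k+1)(2eT/R)^k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Item 1]
The sample is almost surely $\gamma$-realizable. By Lemmas~\ref{lem:calls} and~\ref{lem:local}, with probability at least $1-\delta/2$ we have $T\le T_0$ and the output is consistent. Assume this event. Since $\ell\ge1$, we have $T_0\le17\lambda\ell/\gamma$, and so
\[
\frac TR\le\frac{17}{2\lambda\gamma}.
\]
If $T<R$, there is only one center. Otherwise Lemma~\ref{lem:packing} applies, because distinct projections of centers onto $s$ coordinates correspond to distinct cells of the associated $s$ hypotheses. It gives $|Z|\le N_0$ for a suitable $C_k$. Finally, the VC dimension of $Z$ is at most the dual VC dimension of $\B$, and $17e<47$. This gives the explicit value of $C_k$.
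\end{proof}

\subsection{Generalization of Local Votes}

The centers depend on the sample, so we spell out the double-sample argument of~\cite{BEHW} for this situation. For a finite sample $U$, let $\HH(U)$ consist of all local votes over at most $T_0$ members of $\B$ that have at most $N_0$ centers, each of the form $v(x)$ for a point $x$ of $U$. This class does not depend on the order of $U$, and it grows when $U$ grows.

\begin{lemma}\label{lem:gen}
Let $N_0\le m$ and $\eta\ge8/m$. The probability over $S\sim D^m$ that some $h\in\HH(S)$ is consistent with $S$ and has $\err_D(h)>\eta$ is at most
\[
4\,(2m+1)^{dT_0}\Bigl(\frac{2em}{N_0}\Bigr)^{2N_0}2^{-\eta m/2}.
\]
\end{lemma}
\begin{proof}
We first count the labelings that $\HH(U)$ induces on a sample $U$ of size $2m$. By the Sauer--Shelah lemma, a sequence of at most $T_0$ hypotheses has at most $2(2m+1)^{dT_0}$ possible restrictions to $U$. This restriction, together with a set of at most $N_0$ points of $U$ that name the centers, determines $F$ and the clusters on $U$. In each cluster, the set of points of $U$ predicted $+1$ is either empty or determined by a member with the least value of $F$. So a second set of at most $N_0$ points determines the labeling. The number of labelings is thus at most
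\[
\Pi=2(2m+1)^{dT_0}(2em/N_0)^{2N_0}.
\]

Let $S'\sim D^m$ be independent of $S$, and let $U$ be the concatenation of $S$ and $S'$. Suppose that the event in the lemma occurs, and fix a witness $h$. Since $\eta m\ge8$, a Chernoff bound shows that $h$ errs on at least $\eta m/2$ examples of $S'$ with probability at least $1/2$. Also $h\in\HH(U)$.

Now swap the $i$th examples of $S$ and $S'$ with probability $1/2$, independently for each $i$. This changes neither the joint distribution nor $\HH(U)$. A fixed labeling of $U$ with at least $\eta m/2$ mistakes has all of them placed in $S'$ with probability at most $2^{-\eta m/2}$. The event in the lemma therefore has probability at most $2\Pi\,2^{-\eta m/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Item 2]
The bound is trivial if $N_0>m$. Otherwise, the probability in Lemma~\ref{lem:gen} is at most $\delta/2$ for some
\[
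\eta=O\Bigl(\frac{dT_0\log m+N_0\log(2+m/N_0)+\log(1/\delta)}m\Bigr),
\]
and the term $\log(1/\delta)$ is $O(T_0)$. Item 1 holds with probability at least $1-\delta/2$, and when it does, the output is a consistent member of $\HH(S)$. A union bound completes the proof.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\begin{restated}[Theorem~\ref{thm:lower} restated]
Let $\gamma$ be sufficiently small and $\eps\le1/32$. An $(m,T)$-booster that succeeds on family (a), (b) or (c) has $T>1/(64\gamma)$. If also $T\le\gamma^{-2j/(j+1)}/\ln(1/\gamma)$, where $j=k$ for (a) and (b) and $j=2$ for (c), then $m>(512\gamma^2T)^{-k}/(1000\eps)$.
\end{restated}

\subsection{A Random Base-Class}

Let $|\X|=n$. Call a family $G_1,\dots,G_M\subseteq\X$ \emph{$p$-balanced} if each set has at most $4pn$ points and each point lies in at least $pM$ of the sets. Given such a family and a bias $\beta\in(0,1]$, we define a random instance.
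\begin{itemize}
\item The target $c:\X\to\{\pm1\}$ is uniformly random.
\item Given $c$, for every $t$ and every $x\in G_t$ draw an independent sign $\sigma_t(x)\in\{\pm1\}$ with mean $\beta c(x)$. For $x\notin G_t$ put $\sigma_t(x)=0$.
\item The class $\B$ consists of the hypotheses $b_t^+$ and $b_t^-$ for $t\in[M]$. Here $b_t^+(x)=+1$ exactly when $\sigma_t(x)=+1$, and $b_t^-(x)=-1$ exactly when $\sigma_t(x)=-1$.
\item Fix $x_0\in\X$. The distribution $D$ draws a uniform point of $\X$ with probability $32\eps$, draws $x_0$ otherwise, and labels the point by $c$.
\end{itemize}

\begin{lemma}[Realizability]\label{lem:real}
If $\beta=1$ and $p\ge\gamma$, then $D$ is $\gamma$-realizable by $\B$. If $\beta=2\gamma/p\le1$ and $\gamma^2M\ge2p\ln(10n)$, then this holds with probability at least $0.9$.
\end{lemma}
\begin{proof}
Note that $(b_t^++b_t^-)/2=\sigma_t$. It suffices to show that $\sum_tc(x)\sigma_t(x)\ge\gamma M$ for all $x$. Indeed, the average correlation of the $2M$ hypotheses is then at least $\gamma$ under every distribution labelled by $c$.

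For $\beta=1$ this is immediate. In the second case, let $x$ lie in $g\ge pM$ sets, so that $\beta g/2\ge\gamma M$. By Hoeffding's inequality, the sum is below $\beta g/2$ with probability at most
\[
e^{-\beta^2g/8}\le e^{-\gamma^2M/(2p)}\le\frac1{10n}.
\]
Take a union bound over $x$.
\end{proof}

\begin{lemma}[No Short Sequence of Replies Suffices]\label{lem:hard}
Suppose that
\[
\beta^2pT\le\frac1{64},\qquad 256\,T\ln(2M)\le n,\qquad n\ge1000\max\{1,\eps m\}.
\]
Fix an $(m,T)$-booster. With probability at least $0.8$ over the instance, the sample and the booster's coins, every sequence of replies from $\B$ leads to an output with error greater than $\eps$.
\end{lemma}
\begin{proof}
We may assume that the booster always makes exactly $T$ calls and produces an output. The unlabelled sample is independent of the instance. By Markov's inequality, with probability at least $0.9$ it has at most $1+320\eps m\le n/2$ distinct points. Fix such an unlabelled sample, and fix the booster's coins.

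A sequence of replies is named by an element $a\in([M]\times\{+,-\})^T$. Let $h_a$ be the output when the calls are answered by the hypotheses that $a$ names. Fix $a$, and let $I\subseteq[M]$ be the set of indices occurring in it. Then $h_a$ is a function of the labels of the sample points and of $(\sigma_t)_{t\in I}$.

Let $K(x)$ be the number of $t\in I$ with $x\in G_t$. Since $\sum_xK(x)\le4pnT$, at most $n/4$ points have $K(x)>16pT$. So there is a set $V$ of at least $n/4$ points that lie outside the sample and have $K(x)\le16pT$. This set does not depend on $c$ or on the signs.

For $x\in V$, let $\mu_+$ and $\mu_-$ be the laws of the vector $(\sigma_t(x))_{t\in I}$ given $c(x)=+1$ and given $c(x)=-1$. Their affinity is
\[
\rho=\sum_\omega\sqrt{\mu_+(\omega)\mu_-(\omega)}=(1-\beta^2)^{K(x)/2}.
\]
Their total variation distance is therefore at most $\sqrt{1-\rho^2}\le\sqrt{\beta^2K(x)}\le1/2$. Hence $\mu_\pm=\frac12\nu+\frac12\nu_\pm$ for some distributions $\nu,\nu_+,\nu_-$, where $\nu$ is proportional to $\min\{\mu_+,\mu_-\}$.

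We may thus generate the vector at $x$ by tossing a fair coin, independently of $c$ and of the other points. On heads we call $x$ \emph{blank} and draw from $\nu$, and on tails we draw from $\nu_{c(x)}$. Condition on the set of blank points, on $(\sigma_t)_{t\in I}$, and on the labels of all points that are not blank. This determines $h_a$, while the labels of the blank points remain independent and uniform. So the number of blank points that $h_a$ misclassifies has distribution $\mathrm{Bin}(|V|,1/4)$. Its mean is at least $n/16$, and by a Chernoff bound it is at most $n/32$ with probability at most $e^{-n/128}$.

There are $(2M)^T\le e^{n/256}$ choices of $a$. Except with probability $e^{-n/256}<0.1$, every $h_a$ therefore errs on more than $n/32$ points. Each point has mass at least $32\eps/n$ under $D$, so every $h_a$ then has error greater than $\eps$.
\end{proof}

When both lemmas apply, averaging gives a fixed class $\B$ and a fixed $\gamma$-realizable distribution $D$ on which the booster fails with probability at least $0.7$, whatever the oracle does.

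\subsection{Set Systems with Few Cells}

We now choose the sets $G_t$ so that $\B$ is simple. We use the following theorem of Koll\'ar, R\'onyai and Szab\'o.

\begin{theorem}[\cite{KRS}]\label{thm:krs}
Let $q$ be a prime power, and let $\mathrm{Nm}(u)=u^{(q^k-1)/(q-1)}$ be the norm from $\F_{q^k}$ to $\F_q$. For distinct $a_1,\dots,a_k\in\F_{q^k}$, the system $\mathrm{Nm}(x+a_i)=1$, $i\in[k]$, has at most $k!$ solutions $x\in\F_{q^k}$.
\end{theorem}

\begin{lemma}\label{lem:systems}
Let $q$ be a power of two that is sufficiently large in terms of $k$. For each item below there is a $(1/q)$-balanced family of $M$ sets on $n=q^k$ points such that, for every outcome of the signs, the item holds.
\begin{enumerate}
\item[(a)] $M=q^k$, and $\B$ has dual degree at most $k$.
\item[(b)] $M=q^k$, and $\B$ has dual VC dimension at most $k+3$.
\item[(c)] $M=q^2$, and $\B$ has dual VC dimension at most $k$ and VC dimension at most $\log_2k+5$.
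\end{enumerate}
\end{lemma}
\begin{proof}
Define the \emph{support} of $b_t^+$ to be $\{x:\sigma_t(x)=+1\}$, and that of $b_t^-$ to be $\{x:\sigma_t(x)=-1\}$. These are disjoint subsets of $G_t$. The cells of a collection of hypotheses correspond to the patterns of membership in their supports.

Suppose that any $k$ of the sets $G_t$, with distinct indices, have at most $\kappa$ common points. Then the same is true of the supports of any $k$ distinct hypotheses. Given $s$ distinct hypotheses, at most $\kappa\binom sk$ points lie in $k$ or more of their supports. The number of cells is therefore at most
\begin{equation}\label{eq:cells}
\sum_{i<k}\binom si+\kappa\binom sk .
\end{equation}

\emph{(a)} Take $\X=\F_{q^k}$ and $G_a=\{x:\mathrm{Nm}(x+a)=1\}$ for $a\in\F_{q^k}$. Every set has $(q^k-1)/(q-1)$ points, and every point lies in that many sets. This number is between $q^{k-1}$ and $2q^{k-1}$, so the family is $(1/q)$-balanced. By Theorem~\ref{thm:krs}, we may take $\kappa=k!$. Then~\eqref{eq:cells} is at most $(s+1)^k$, the number of words of length $k$ over $[s]\cup\{*\}$. Indeed, $k!\binom sk$ of these words consist of distinct letters of $[s]$, and every subset of $[s]$ of size less than $k$ gives a further word when it is sorted and padded with $*$.

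\emph{(b)} Put each point in each set independently with probability $2/q$. By Chernoff bounds, the family is $(1/q)$-balanced with probability tending to $1$ as $q\to\infty$.

Let $r=k+4$, and suppose that for some outcome of the signs, some $r$ hypotheses have $2^r$ cells. Their supports have a common point, so their indices $t$ are distinct. For each two of them, some point lies in precisely the other $r-2$ supports, and these points are distinct. Thus the family contains $r$ sets and $\binom r2$ points with $(r-2)\binom r2$ prescribed incidences. The expected number of such configurations is at most
\[
M^r\,n^{\binom r2}\,(2/q)^{(k+2)\binom r2}=O_k\bigl(q^{kr-r(r-1)}\bigr)=O_k(q^{-3r}).
\]
For large $q$, some balanced family has no such configuration.

\emph{(c)} Let $\X$ be the set of polynomials over $\F_q$ of degree less than $k$, and let $G_{a,b}=\{f:f(a)=b\}$ for $a,b\in\F_q$. Every set has $n/q$ points, and every point lies in $q=M/q$ sets. Two distinct polynomials lie together in at most $k-1$ sets, so we may take $\kappa=1$. For $s=k+1$, the bound~\eqref{eq:cells} equals $2^{k+1}-1$. Hence the dual VC dimension is at most $k$.

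Suppose that $\B$ shatters $r\ge4$ points. At least $2^{r-4}$ hypotheses then take the values $(+1,+1,-1,-1)$ on the first four. If such a hypothesis is $b_t^+$, then $G_t$ contains the first two points. If it is $b_t^-$, then $G_t$ contains the third and the fourth. So $2^{r-4}\le2(k-1)$, and $r\le\log_2k+5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The Number of Calls.}
Suppose that $T\le1/(64\gamma)$. Let $M=\lfloor1/\gamma\rfloor$, so that $64T\le M$. Partition a set of $n$ points into $M$ equal parts $G_t$, and take $p=1/M$ and $\beta=1$. If $n$ is a large enough multiple of $M$, then Lemmas~\ref{lem:real} and~\ref{lem:hard} both apply. The supports are pairwise disjoint, so $\B$ has dual VC dimension at most $1$, and hence VC dimension at most $3$. It therefore belongs to all three families, and the booster does not succeed. This proves that $T>1/(64\gamma)$.

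\paragraph{The Number of Examples.}
Put $\Lambda=\ln(1/\gamma)$ and assume that $T\le\gamma^{-2j/(j+1)}/\Lambda$. Choose a power of two $q$ with
\[
\frac1{512\gamma^2T}<q\le\frac1{256\gamma^2T}.
\]
The two bounds on $T$ give
\begin{equation}\label{eq:q}
\frac{\Lambda}{512}\,\gamma^{-2/(j+1)}<q<\frac1{4\gamma}.
\end{equation}
In particular, $q$ is large when $\gamma$ is small. Take the corresponding set system from Lemma~\ref{lem:systems}. It has $n=q^k$, $M=q^j\le n$ and $p=1/q$. Put $\beta=2\gamma q$, which is less than $1/2$.

By~\eqref{eq:q} and $k\ge2$, we have $\ln(2M)\le\ln(10n)\le k\Lambda$. Also, for small $\gamma$,
\[
\gamma^2qM=\gamma^2q^{j+1}>(\Lambda/512)^{j+1}\ge2k\Lambda .
\]
So Lemma~\ref{lem:real} applies. Furthermore,
\[
\beta^2pT=4\gamma^2qT\le\frac1{64},\qquad
256\,T\ln(2M)\le\frac{k\Lambda}{\gamma^2q}\le M\le n,\qquad n\ge1000 .
\]
If $\eps m\le n/1000$, then Lemma~\ref{lem:hard} applies as well, and the booster fails on a class in the given family. Hence
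\[
m>\frac{q^k}{1000\,\eps}>\frac{(512\gamma^2T)^{-k}}{1000\,\eps}.\tag*{$\Box$}
\]

\subsection{Proof of Corollary~\ref{cor:main}}

The claim for $T\le1/(64\gamma)$ is part of Theorem~\ref{thm:lower}. For the rest, put $L=\ln(1/(\gamma\eps))$ and $\Gamma=\gamma^{-2k/(k+1)}$.

\paragraph{Upper Bound.}
Apply Theorem~\ref{thm:upper} with $\delta=1/3$, $d=O_k(1)$, a value $1\le\lambda\le1/\gamma$, and
\[
m=\Bigl\lceil\frac A\eps\Bigl(N_0\ln\frac1\eps+\frac{\lambda L^2}\gamma\Bigr)\Bigr\rceil ,
\]
where $A\ge e$. Then $\ln m=O_k(L\ln A)$. The first term of the error bound is $O_k(\eps\ln^2A/A)$. Since $\ln(2+u)/u$ decreases in $u$ and $m/N_0\ge A\ln(1/\eps)/\eps$, the second term is $O(\eps\ln A/A)$. Fix $A$, depending only on $k$, so that the error is at most $\eps$. Then $T_0\le A_k\lambda L/\gamma$ for some constant $A_k$.

Given $T\ge A_kL/\gamma$, take $\lambda=\min\{\gamma T/(A_kL),\ \gamma\Gamma\}$, which lies in $[1,1/\gamma]$, and stop the algorithm if it attempts more than $T$ calls. We have $T_0\le T$ and $\lambda/\gamma\le\Gamma$. Since $(\gamma^2\Gamma)^{-k}=\Gamma$, it follows that
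\[
m=O_k\left(\frac1\eps\Bigl(\Bigl(\frac{L}{\gamma^2T}\Bigr)^k\ln\frac1\eps+\Gamma L^2\Bigr)\right).
\]

\paragraph{Lower Bound.}
Alon et al.~\cite{AGHM} proved that there is a set of $n=\Omega_k(\Gamma)$ points in $\R^k$ on which every labeling is $\gamma$-realizable by halfspaces. Halfspaces have dual degree at most $k$. For this fixed class the weak learner can be simulated, so a booster yields a learner for all labelings of the set that makes no calls. Lemma~\ref{lem:hard} with $T=0$, where the sets $G_t$ play no role, now gives $m>n/(1000\eps)=\Omega_k(\Gamma/\eps)$.

If $T\le\Gamma/\ln(1/\gamma)$, then Theorem~\ref{thm:lower}(a) also gives $m=\Omega_k((\gamma^2T)^{-k}/\eps)$. For larger $T$ we have $(\gamma^2T)^{-k}\le\Gamma\ln^k(1/\gamma)$, so the bound $\Omega_k(\Gamma/\eps)$ suffices.\hfill$\Box$

\section{Conclusion and Open Problems}\label{sec:conc}

Corollary~\ref{cor:main} determines the trade-off between calls and examples up to logarithmic factors. Three questions remain.
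\begin{itemize}
\item For fixed $\eps$, Algorithm 1 needs a factor $O(\log(1/\gamma))$ more calls than Theorem~\ref{thm:lower} demands in order to reach the same sample size. Can this factor be removed from the term $(L/(\gamma^2T))^k$?
\item In terms of the dual VC dimension, we obtain the exact exponent $d^*$ for up to about $\gamma^{-4/3}$ calls. Beyond that, our bounds on the exponent of $1/(\gamma^2T)$ are $d^*-3$ and $d^*$. What is the correct value?
\item Our lower bound concerns boosters that do not know the base-class. Can a polynomial-time booster use the description of a specific class, such as halfspaces in high dimension, to beat the trade-off?
\end{itemize}

\end{document}
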